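# Exactly least favorable priors in sparse ℓ_p balls

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives exact minimax solutions, under squared loss, for the estimation of a sparse normal mean vector. In each solution the unique least favorable prior is uniform on the signed permutations of one vector. For $n$-vectors with at most $k$ nonzero entries, each bounded by $M$, this holds for all sufficiently large $n/k$ and all $M\le(2-\epsilon)\sqrt{2\log(n/k)}$, and the factor 2 cannot be increased. With no bound on the entries, the same prior gives the minimax risk up to a relative error $O((k/n)^{1/16})$. For strong and weak $\ell_p$ balls with $0<p<2$ and radius $O(\sqrt{\log n})$, we determine when such a prior is least favorable, for large $n$ and apart from boundary cases.

**Contents**

1. Introduction
2. Exact minimax risk for sparse vectors
3. Proofs

References

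## 1. Introduction

This paper is about exact minimax estimation of a sparse vector observed in standard normal noise. A complete solution of a minimax problem is an estimator and a prior that form a saddle point of the risk. Few such solutions are known for restricted normal means.

Casella and Strawderman (1981) proved that the uniform prior on the endpoints of $[-M,M]$ is least favorable for $M$ up to about 1.05. Hyperrectangles reduce to intervals (Donoho, Liu and MacGibbon, 1990). In Euclidean balls, the uniform prior on the boundary is least favorable for radii up to $\sqrt n$ (Berry, 1990; Marchand and Perron, 2002). DasGupta (1985) treated sufficiently small convex sets. These results do not cover sparse vectors with entries as large as the largest noise values.

For such vectors the theory is asymptotic. The leading term of the minimax risk was found by Donoho, Johnstone, Hoch and Stern (1992) for $\ell_0$ balls and by Donoho and Johnstone (1994) for $\ell_p$ balls. Second-order terms were obtained by Johnstone (1994) and, under constraints on the signal strength, by Guo, Weng and Maleki (2022). Jiang and Zhang (2013) showed that the leading term is attained adaptively, even in very small balls.

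Zhang (2012) determined the leading term in those very small balls. His lower bound uses the uniform prior on the permutations of one vector, which has several spikes slightly below the threshold level and one smaller remainder. The Bayes rule for such a prior is the permutation invariant oracle of Greenshtein and Ritov (2009). Han and Niles-Weed (2024) and Liang and Han (2025) compare these priors with their i.i.d. counterparts. In all this work the permutation prior serves as a bound or a benchmark.

We show that, with random signs and the right spike height, Zhang's prior is the solution itself. It is the unique least favorable prior, and its posterior mean is the unique minimax estimator. This remains true in classes containing easily detected signals, and for $\ell_0$ balls it holds at every sparsity level with $k/n$ small. We also find the radii at which it stops being true. We know of no earlier exact solution in these regimes.

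Approximations to the risk cannot establish a saddle point, since the risk must be compared at arbitrarily close parameters. We therefore study the first two derivatives of the risk of the Bayes rule, whose coordinates are coupled through the posterior. The main tool is a bound on this coupling that does not deteriorate with $n$ or $k$.

Unlike Zhang (2012), we treat only squared loss. Beyond the critical radii we do not identify the least favorable prior. The results are stated in Section 2 and proved in Section 3.

We use the following notation. The Euclidean norm is $\|\cdot\|$, and $\mathbf 1_k\in\mathbb R^n$ has $k$ ones followed by zeros. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $Z$ is a standard normal variable or vector. We write $a\wedge b=\min(a,b)$, and $a\approx b$ for $a/b\to1$. The $k$th elementary symmetric polynomial is $e_k$. Constants $C$ may change from line to line and do not depend on $n$ or $k$.

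## 2. Exact minimax risk for sparse vectors

Let $X\sim N(\theta,I_n)$ and
$$R(\theta,\delta)=E_\theta\|\delta(X)-\theta\|^2,\qquad \mathscr R(\Theta)=\inf_\delta\sup_{\theta\in\Theta}R(\theta,\delta).$$
For $c\in\mathbb R^n$, let $\pi_c$ be the uniform prior on the vectors obtained from $c$ by permutations and sign changes, and let $\delta_c$ be its posterior mean. For a compact $\Theta$ invariant under these operations, we say that $c$ *solves* $\Theta$ if $c\in\Theta$ and
$$R(\theta,\delta_c)\le R(c,\delta_c)\quad\text{for all }\theta\in\Theta. \tag{2.1}$$
By the minimax theorem, this holds if and only if $\pi_c$ is least favorable. Then $\mathscr R(\Theta)=R(c,\delta_c)$, and the solution is unique. Indeed, every minimax estimator is Bayes for $\pi_c$ and so equals $\delta_c$ almost everywhere. Every least favorable prior has posterior mean $\delta_c$, and the posterior mean determines the marginal density and hence the prior.

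For $c=\tau\mathbf 1_k$, put $h(x)=e^{-\tau^2/2}\cosh(\tau x)$ and $h_j=h(X_j)$. The Bayes rule is
$$\delta_j=\tau\tanh(\tau X_j)\,w_j,\qquad w_j=\frac{h_j\,e_{k-1}(h_l,\ l\ne j)}{e_k(h_1,\dots,h_n)}, \tag{2.2}$$
and the Bayes risk is
$$b_k(\tau)=k\tau^2\big\{1-E_{\tau\mathbf 1_k}\,w_1\tanh(\tau X_1)\big\}. \tag{2.3}$$

### 2.1. ℓ_0 balls

Let $\Theta_0(k,M)$ consist of the vectors with at most $k$ nonzero entries and $\max_j|\theta_j|\le M$.

**Theorem 1.** *Let $\lambda=\sqrt{2\log(n/k)}$. There are numbers $\tau^*=\tau^*_{n,k}<\lambda$, with*
$$\lambda\varphi(\lambda-\tau^*)\to2\quad\text{and}\quad b_k(\tau^*)\approx k\lambda^2\qquad\text{as } n/k\to\infty,$$
*such that the following hold.*

*(i) For each $\epsilon>0$ there is $N_\epsilon$ such that $(M\wedge\tau^*)\mathbf 1_k$ solves $\Theta_0(k,M)$ whenever $n/k\ge N_\epsilon$ and $0<M\le(2-\epsilon)\lambda$. In particular,*
$$\mathscr R(\Theta_0(k,M))=b_k(M\wedge\tau^*)=\max_{\tau\le M}b_k(\tau).$$

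*(ii) If $n/k\to\infty$ and $M/\lambda$ has a limit in $(2,\infty)$, then eventually no vector solves $\Theta_0(k,M)$.*

*(iii) For all sufficiently large $n/k$,*
$$b_k(\tau^*)\le\mathscr R(\Theta_0(k,\infty))\le\big\{1+C(k/n)^{1/16}\big\}\,b_k(\tau^*).$$

Thus the least favorable spikes follow the boundary $M$ until they reach
$$\tau^*=\lambda-\sqrt{2\log\lambda-\log(8\pi)+o(1)}.$$
After that, the prior, the estimator and the minimax risk do not change at all while $M$ nearly doubles. A gap of order $\sqrt{\log\lambda}$ below the threshold is familiar from the second-order theory of Johnstone (1994). That theory has a relative error logarithmic in $k/n$, whereas the error in (iii) is polynomial.

### 2.2. Strong ℓ_p balls

For $0<p<2$ and an integer $k$, let
$$\Theta_p(k,M)=\Big\{\theta:\ \max_j|\theta_j|\le M,\ \sum_j|\theta_j|^p\le kM^p\Big\}.$$
The ordinary $\ell_p$ ball of radius $r$ is $\Theta_p(1,r)$. Part (i) of the next theorem holds in every dimension.

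**Theorem 2.** *Let $0\le p<2$ and $1\le k\le n$. The vector $\tau\mathbf 1_k$ solves $\Theta_p(k,\tau)$ under either of the following conditions.*

*(i)* $\displaystyle(2\tau^2+8\tau^4)\min\Big\{1,\frac kn\,e^{\tau^2/2}\cosh(\tau^2)\Big\}\le\frac{2-p}{2+p}.$

*(ii) $n/k\ge N_p$, $\tau\le\lambda-1$ and $\lambda\varphi(\lambda-\tau)\le a_p$. Here $\lambda=\sqrt{2\log(n/k)}$, and $N_p$ and $a_p>0$ depend only on $p$.*

In this range, the minimax estimator in the $\ell_p$ ball of radius $r$ is
$$\delta_j=\frac{r\sinh(rX_j)}{\sum_{l=1}^n\cosh(rX_l)}.$$
The largest $\tau$ allowed in (ii) is within $O(1/\sqrt{\log\lambda})$ of $\tau^*$. By Theorem 1, the conclusion fails when $\tau$ passes $\tau^*$.

Larger balls require several spikes.

**Theorem 3.** *Let $0<p<2$, $\lambda=\sqrt{2\log n}$ and $(r/\lambda)^p\to\kappa\in[0,\infty)$, where $\kappa$ is not a positive integer. Put $k=\lfloor\kappa\rfloor$ and $u=(\kappa-k)^{1/p}$. If*
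$$(\kappa^{1/p}-1)_+^2<k+u^2\quad\text{or}\quad\kappa=0, \tag{2.4}$$
*then for all large $n$ the $\ell_p$ ball of radius $r$ is solved by*
$$c=\big(\underbrace{\tau_n,\dots,\tau_n}_{k},\ (r^p-k\tau_n^p)^{1/p},\ 0,\dots,0\big),$$
*where, for $k\ge1$, $\tau_n<\lambda$ and $\lambda\varphi(\lambda-\tau_n)\to2(1-u^{2-p})$. If $(\kappa^{1/p}-1)_+^2>k+u^2$, then for all large $n$ no vector solves the ball.*

This vector has the form used in the lower bound of Zhang (2012). For $p=1$, condition (2.4) says that $\lim r/\lambda<5/2$.

### 2.3. Weak ℓ_p balls

Let $\Theta_p^*(r)=\{\theta:|\theta|_{(j)}\le rj^{-1/p}\text{ for all }j\}$, where $|\theta|_{(j)}$ is the $j$th largest absolute entry.

**Theorem 4.** *Let $p,\lambda,r,\kappa,k$ be as in the first two sentences of Theorem 3. If $\lim r/\lambda<2$, then for all large $n$ the ball $\Theta_p^*(r)$ is solved by the vector with*
$$c_j=\tau_n\ \ (j\le k),\qquad c_j=rj^{-1/p}\ \ (j>k),$$
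*where, for $k\ge1$, $\tau_n<\lambda$ and $\lambda\varphi(\lambda-\tau_n)\to2$. If $\lim r/\lambda>2$, then for all large $n$ no vector solves $\Theta_p^*(r)$.*

### 2.4. Sensitivity of the posterior

Under $\pi_{\tau\mathbf 1_k}$, the posterior probability of a support $I$ of size $k$ is proportional to $\prod_{j\in I}h_j$. This is rejective sampling (Hájek, 1964). A large observation takes one of the $k$ spikes away from the other coordinates, so we need to compare sample sizes $k$ and $k-1$.

**Proposition 1.** *Let $h_1,\dots,h_N>0$, $y_j=\log h_j$ and $1\le k\le N$. Let $w_j^{(k)}=P\{j\in I\}$ under the above distribution, and put*
$$w_j=w_j^{(k)},\qquad d_j=w_j^{(k)}-w_j^{(k-1)},\qquad\rho=e_{k-1}/e_k.$$

*(i) We have $0\le d_j\le w_j\le\rho h_j$, $\sum_jd_j=1$ and $\partial\log\rho/\partial y_j=-d_j$. Moreover, $\partial w_i/\partial y_j\le0$ for $i\ne j$, and $\sum_j|\partial w_i/\partial y_j|\le2w_i$.*

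*(ii) For all $\alpha_j\in[0,1]$,* $\ \sum_j\alpha_jd_j\le(4/k)\sum_j(\alpha_jw_j+w_j^2)$.

*(iii) For all real $\alpha_j,\beta_j$,*
$$\Big|\sum_{i,j}\alpha_i\beta_j\frac{\partial d_i}{\partial y_j}\Big|\le\Big(\sum_j\alpha_j^2d_j\Big)^{1/2}\Big(\sum_j\beta_j^2d_j\Big)^{1/2}.$$

## 3. Proofs

**Proof of Proposition 1.** (i) The odds of $j\in I$ equal $h_je_{k-1}/e_k$, with the polynomials evaluated without $h_j$. They increase in $k$ by Newton's inequalities, so $d_j\ge0$. The definitions give
$$w_j^{(k)}=\rho h_j\big(1-w_j^{(k-1)}\big), \tag{3.1}$$
as well as $\sum_jw_j^{(k)}=k$ and $\partial\log e_k/\partial y_j=w_j^{(k)}$.

The derivative $\partial w_i/\partial y_j$ is the covariance of the indicators of $i\in I$ and $j\in I$. For $i\neq j$ it is nonpositive, because conditioning on $j\in I$ rather than $j\notin I$ lowers the sample size for the other indices. These covariances sum to zero over $j$, so their absolute values sum to $2w_i(1-w_i)$.

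(ii) The claim is trivial if $k\le4$ or $\sum_jw_j^2>k/4$. Otherwise let $\rho'$ and $d_j'$ be the quantities for $k-1$. Applying (3.1) for $k$ and $k-1$ gives
$$\frac{\rho'}{\rho}w_j=w_j^{(k-1)}-d_j'\,\frac{w_j^{(k-1)}}{1-w_j^{(k-2)}}.$$
Hence $d_j\le(1-\rho'/\rho)w_j$ for all $j$, and $(1-\rho'/\rho)w_j\le d_j+d_j'$ when $w_j\le1/2$. The $w_j$ not exceeding $1/2$ have sum at least $k-2\sum_jw_j^2\ge k/2$. Therefore $1-\rho'/\rho\le4/k$, and $d_j\le4w_j/k$.

(iii) The function $e_k/e_{k-1}$ is concave on the positive orthant (Marcus and Lopes, 1957). So $1/\rho$ is concave in $h$, and $\rho=e_{N-k+1}(1/h)/e_{N-k}(1/h)$ is concave in $1/h$. In terms of the symmetric matrix $G=(\partial d_i/\partial y_j)$, these two statements read
$$\pm G\preceq\operatorname{diag}(d)-dd^\top.$$
Thus $\pm G\preceq\operatorname{diag}(d)$, which implies (iii). □

We next isolate one coordinate of the risk. Let $\delta=\delta_{\tau\mathbf 1_k}$, $R(\theta)=R(\theta,\delta)$ and $\partial_j=\partial/\partial\theta_j$. Since $R$ is invariant under signed permutations, we take $\theta\ge0$, and statements about coordinate 1 apply to the others by symmetry.

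Let $\rho,\tilde w_j,d_j$ be the quantities of Proposition 1 for $h_2,\dots,h_n$. For $j\ge2$, define
$$\tilde\delta_j=\tau\tanh(\tau X_j)\tilde w_j,\qquad\Delta_j=\tau\tanh(\tau X_j)d_j,$$
and set
$$w(x)=\frac{\rho h(x)}{1+\rho h(x)},\quad g(x)=\tau\tanh(\tau x)w(x),\quad B=\sum_{j\ge2}(\theta_j-\tilde\delta_j)\Delta_j,\quad D=\|\Delta\|^2.$$
Conditioning on whether $1\in I$ gives $\delta_1=g(X_1)$ and $\delta_j=\tilde\delta_j-w(X_1)\Delta_j$. Therefore
$$R(\theta)=E\sum_{j\ge2}(\tilde\delta_j-\theta_j)^2+\theta_1^2+E\Psi(\theta_1), \tag{3.2}$$
$$\Psi(\mu)=\int\big\{-2\mu g+g^2+2Bw+Dw^2\big\}(x)\,\varphi(x-\mu)\,dx.$$
The function $\Psi$ is even and depends on the other coordinates only through $(\rho,B,D)$. Also $|B|\le\tau(\tau+\max_j\theta_j)$ and $D\le\tau^2$. If $k=n$, take $w=1$ and $B=D=0$.

Since $g'$ and $g''$ are the second and third posterior cumulants of a variable in $\{0,\pm\tau\}$, we have $0\le g'\le\tau^2w$ and $|g''|\le2\tau^3w$. Direct differentiation gives $|w'|\le\tau w(1-w)$ and $|w''|\le\tau^2w(1-w)$. If $|\mu|$ and all $\theta_j$ are at most $\tau$, it follows that
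$$|\Psi''(\mu)|\le(4\tau^2+16\tau^4)\int w(x)\varphi(x-\mu)\,dx. \tag{3.3}$$
If $\tau$, $|\mu|$ and all $\theta_j$ are $O(\lambda)$ with $\lambda\ge1$, the same holds with the factor $C\lambda^4$. Finally, $ke_k=\sum_{|I|=k-1}\big(\prod_{j\in I}h_j\big)\sum_{j\notin I}h_j$ yields
$$\rho\le k\Big/\min_{|I|=k-1}\ \sum_{j\ge2,\,j\notin I}h_j. \tag{3.4}$$

In the next two lemmas, limits are taken along arbitrary sequences with $\lambda=\sqrt{2\log(n/k)}\to\infty$, so the estimates are uniform in $k$. Fix $K\ge2$ and $a,\epsilon\in(0,1)$. Put
$$L=10\sqrt{\log\lambda},\qquad t=\sqrt{2\log\lambda},\qquad J=\{\mu\le\lambda-1:\ a\le\lambda\varphi(\lambda-\mu)\le3\}.$$
Then $J$ is an interval on which $\lambda-\mu\approx t$. Let
$$\mathcal T=\Big\{\theta\ge0:\ \max_j\theta_j\le K\lambda,\ \ \max_{j>k}\theta_j\le(1-\epsilon)\lambda,\ \ \sum_{j>k}\theta_j^2\le K\lambda^2\Big\}.$$
For $\theta\in\mathcal T$, let $S^+=\{j:j\le k\text{ or }\theta_j>1/\lambda\}$. It has at most $k+K\lambda^4$ elements. Call a sequence $\theta\in\mathcal T$ *regular* if, for every fixed $T$, only $o(k)$ of its entries exceed $\lambda-T$. Define
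$$V(\mu)=\mu^2\Phi(\lambda-\mu)+(\mu-\lambda)^2\Phi(\mu-\lambda).$$
For $0\le\mu\le(2-\epsilon)\lambda$,
$$V(\mu)\le(1+o(1))\lambda^2,\qquad V(\mu)\approx\lambda^2\iff\mu\approx\lambda\text{ and }\lambda-\mu\to\infty. \tag{3.5}$$

**Lemma 1.** *Let $\tau\le\lambda-1$, $0\le\theta_j\le K\lambda$ for all $j$, and $s=\lambda-\theta_1$.*

*(i) If $s\ge L$, then $|\partial_1^2R-2|\le\lambda^{-40}$ and $|\partial_1R-2\theta_1|\le\lambda^{-40}\theta_1$. If $1\le s\le L$ and $\tau\ge\lambda-L$, then $|\partial_1R-2\theta_1|\le C\lambda^2\varphi(s)$.*

*(ii) Let $\tau\in J$ and let $\theta\in\mathcal T$ be regular. Uniformly for $0\le\mu\le K\lambda$,*
$$R(\mu,\theta_2,\dots,\theta_n)-R(0,\theta_2,\dots,\theta_n)=V(\mu)+o(\lambda^2).$$
*If $1\le s\le L$, then*
$$\partial_1R=2\theta_1-(1+o(1))\lambda^2\varphi(s),\qquad\partial_1^2R=2-(1+o(1))\lambda^2s\varphi(s).$$

*(iii) If $\theta\in\mathcal T$ and $\tau,\theta_1,\dots,\theta_k\in J$, then*
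$$\partial_1^2R\le-a\lambda t/2,\qquad\sum_{j\in S^+\setminus\{1\}}|\partial_1\partial_jR|=O(\lambda/t).$$

**Proof.** *Step 1: an upper bound for $\rho$.* Since $h(x)\le e^{x^2/2}$, the number $H=h(\tau+1/2)$ is at most $2(n/k)e^{-\lambda/2}$. When $\theta_j=0$, the variable $h_j\wedge H$ has variance at most $H$ and mean at least $P\{|\tau+Z|\le\tau+1/2\}>0.38$. For other $\theta_j$ it is stochastically larger. By Chebyshev's inequality, the event
$$\Omega=\Big\{\sum_{j\ge2}h_j\wedge H\ge n/4+kH\Big\}$$
satisfies $P(\Omega^c)\le Ce^{-\lambda/2}$. All the derivatives considered below are bounded by powers of $\lambda$, so the contribution of $\Omega^c$ is negligible.

On $\Omega$, (3.4) gives $\rho\le4k/n$. Hence $w(x)\le\bar w(x)$ and $w_j\le\tilde w_j\le\bar w(X_j)$ for $j\ge2$, where
$$\bar w(x)=1\wedge\{4(k/n)h(x)\}\le1\wedge4e^{(x^2-\lambda^2)/2}.$$
The function $m(\mu)=E\bar w(\mu+Z)$ increases in $|\mu|$. Integrating the last bound gives
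$$m(\lambda-s)\le2\Phi(-s)+\frac{4\varphi(s)}{\lambda-s}\le\frac{C\varphi(s)}s,\qquad1\le s\le\lambda/2. \tag{3.6}$$
In particular $m(\lambda-L)\le C\lambda^{-50}$. With (3.3) and the evenness of $\Psi$, this proves the first part of (i).

*Step 2: the function $\Psi$ near the threshold.* Let $\tau$ and $\mu=\lambda-s$ lie in $[\lambda-L,\lambda-1]$. Then $\rho h(x)=e^{\tau(x-x_\rho)}(1+e^{-2\tau x})$, where
$$x_\rho=\lambda+\frac{(\lambda-\tau)^2/2+\log\{2k/(n\rho)\}}{\tau}.$$
Let $\sigma$ be the logistic distribution function. For $x\ge\lambda/4$, both $w(x)$ and $g(x)/\tau$ equal $\sigma(\tau(x-x_\rho))+O(e^{-\lambda^2/3})$, and this approximation may be differentiated in $\log\rho$. Also $P\{\mu+Z<\lambda/4\}\le e^{-\lambda^2/4}$.

Let $\xi_i$ have distribution function $\sigma^i$, $i=1,2$, and put $F_i(z)=E\Phi(z-\xi_i/\tau)$. Then
$$\Psi(\mu)=(2B-2\mu\tau)F_1(\mu-x_\rho)+(\tau^2+D)F_2(\mu-x_\rho)+O(e^{-\lambda}).$$
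The error remains $O(e^{-\lambda})$ after up to two derivatives in $\mu$, which can be placed on the normal density, and one in $\log\rho$, $B$ or $D$.

On $\Omega$ we have $x_\rho\ge\lambda-1/\tau$. The $\xi_i$ have exponential tails, and $s/\tau\to0$. So the identity $\varphi(s+y)=\varphi(s)e^{-sy-y^2/2}$ gives $F_i+F_i'\le C\varphi(s)$ and $|F_i''|\le Cs\varphi(s)$ at $\mu-x_\rho$. Thus, on $\Omega$,
$$|\Psi'|\le C\lambda^2\varphi(s),\qquad|\Psi''|\le C\lambda^2s\varphi(s), \tag{3.7}$$
$$|\partial_{\log\rho}\Psi'|\le C\lambda s\varphi(s),\qquad|\partial_B\Psi'|+|\partial_D\Psi'|\le C\varphi(s). \tag{3.8}$$
This completes (i). Suppose moreover that
$$k/(n\lambda)\le\rho\le4k/n,\qquad|B|+D=o(\lambda^2). \tag{3.9}$$
Then $x_\rho=\lambda+O(\lambda^{-1}\log\lambda)$, so $F_i'\approx\varphi(s)$ and $F_i''\approx s\varphi(s)$. Consequently,
$$\Psi'\approx-\lambda^2\varphi(s),\qquad\Psi''\approx-\lambda^2s\varphi(s). \tag{3.10}$$

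*Step 3: the coupling is small.* Let $\tau\in J$, $\theta\in\mathcal T$ and
$$Q=\frac1k\sum_{j\ge2}\big(\tilde w_j^2+\tilde w_j1\{j\in S^+\}\big)\le2.$$
For $j\notin S^+$, exponential tilting gives
$$E\bar w(X_j)^2\le4(k/n)E\,h_j\bar w(X_j)\le4(k/n)\cosh(1)\,m(\tau+1/\lambda).$$
For $j\in S^+$ with $j>k$, we have $m(\theta_j)\le C\lambda^{-50}$. By (3.6),
$$\sum_{j>k}E\bar w(X_j)^2\le\frac{Ck}{\lambda t},\qquad EQ\le\frac C{\lambda t}+\frac2k\sum_{j=2}^km(\theta_j). \tag{3.11}$$
Proposition 1(ii) gives
$$\sum_{j\in S^+\setminus\{1\}}d_j\le4Q,\qquad\sum_{j\ge2}\tilde w_jd_j\le8Q. \tag{3.12}$$
Hence $|B|+D\le C\lambda^2Q+1$. In addition,
$$k=\sum_{j\ge2}\tilde w_j\le kQ+\rho\sum_{j\notin S^+}h_j,$$
and the last sum has mean at most $n\cosh(1)$.

If $\theta$ is regular, then $EQ\to0$, so (3.9) holds in probability. The derivative formulas in (ii) follow from (3.7), (3.10) and bounded convergence. Under (3.9) we also have $w(x)-1\{|x|>\lambda\}\to0$ uniformly on $\big||x|-\lambda\big|\ge\lambda^{-1/2}$. Inserting this in (3.2) gives the first formula in (ii).

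*Step 4: mixed derivatives.* In case (iii), $\theta$ is regular, so (ii) gives the bound on $\partial_1^2R$. By (3.6) and (3.11), $EQ\le C/(\lambda t)$.

Let $v$ be supported on $S^+\setminus\{1\}$ with $|v_j|\le1$. Let $\partial_v$ be the derivative in the direction $v$ with $Z=X-\theta$ held fixed. Then $|\partial_v\log h_j|\le\tau|v_j|$. By Proposition 1(i) and (3.12),
$$|\partial_v\log\rho|\le4\tau Q,\qquad|\partial_v\tilde\delta_j|\le3\tau^2\tilde w_j.$$
By Proposition 1(iii) and the Cauchy–Schwarz inequality, every vector $\alpha$ satisfies
$$|\langle\alpha,\partial_v\Delta\rangle|\le2\tau^2\Big(\sum_j\alpha_j^2d_j\Big)^{1/2}(4Q)^{1/2}.$$
For $\alpha=\theta-\tilde\delta$ and for $\alpha=\Delta$, (3.12) gives $\sum_j\alpha_j^2d_j\le C\lambda^2Q+2\lambda^{-2}$. Now
$$\partial_vB=\langle v-\partial_v\tilde\delta,\Delta\rangle+\langle\theta-\tilde\delta,\partial_v\Delta\rangle,\qquad\partial_vD=2\langle\Delta,\partial_v\Delta\rangle,$$
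so $|\partial_vB|+|\partial_vD|\le C(\lambda^3Q+\lambda)$. Since $\varphi(s)\le3/\lambda$, the chain rule and (3.8) yield
$$|\partial_v\partial_1R|\le C\{t\lambda\,EQ+\lambda^2EQ+1\}=O(\lambda/t).$$
Taking $v_j=\operatorname{sgn}(\partial_1\partial_jR)$ proves (iii). □

The next lemma locates the maximizers of the risk to first order.

**Lemma 2.** *Uniformly for $\tau\in J$ and $\theta\in\mathcal T$,*
$$R(\theta)=\sum_{j\le k}V(\theta_j)+\sum_{j>k}\theta_j^2+o(k\lambda^2).$$

**Proof.** Let $A_x=\{j\le k:|X_j|\ge x\}$. Since $|I|=k$, the set $I$ contains at least $|A_x\setminus I|$ indices $l>k$. Exchanging $j$ and $l$ shows that $P\{j\notin I,\,l\in I\mid X\}\le h_l/h_j$. Summing over $j\in A_x$ and $l>k$ bounds the posterior second moment of $|A_x\setminus I|$, and so
$$\sum_{j\in A_x}(1-w_j)\le\Big\{\frac k{h(x)}\sum_{l>k}h_l\Big\}^{1/2}. \tag{3.13}$$

We have $\sum_{l>k}h_l=O_P(n)$. Indeed, the terms outside $S^+$ have mean at most $\cosh(1)$. With probability tending to one, the other $O(\lambda^4)$ terms all have $|X_l|\le\lambda-1$, and so $h_l\le2ne^{-\lambda}$.

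For $x=\lambda+\lambda^{-1/2}$ we have $kh(x)/n\to\infty$, so (3.13) is $o_P(k)$. On $\Omega$, $w_j\to0$ uniformly for $|X_j|\le\lambda-\lambda^{-1/2}$. It follows that
$$E\sum_{j\le k}\big(\delta_j-\lambda\operatorname{sgn}(X_j)1\{|X_j|>\lambda\}\big)^2=o(k\lambda^2).$$
By (3.11) and $\sum_jw_j^2\le k$, also $E\sum_{j>k}\delta_j^2=o(k\lambda^2)$. The rule $\lambda\operatorname{sgn}(x)1\{|x|>\lambda\}$ has risk $V(\mu)+o(\lambda^2)$ at $\mu\in[0,K\lambda]$. The triangle inequality completes the proof. □

We also use a standard fact about hard thresholding at the level $(1+\eta)\lambda$, for fixed $\eta>0$. Its risk at a scalar $\mu$ is at most
$$(1+o(1))\{\mu^2\wedge(1+\eta)^2\lambda^2\}+o(k/n),\quad\text{and is }O(1)\text{ if }|\mu|\ge(1+2\eta)\lambda. \tag{3.14}$$
The first bound follows from Lemma 1(ii) of Zhang (2012), and the second from the normal tail bound.

**Proof of Theorem 1.** (i) Take $K=2$. By Lemma 1(i), we can fix $a$ so small that $\partial_jR\ge0$ on $[0,\tau]^n$ whenever $\tau\le\min J$. Then $M\mathbf 1_k$ solves $\Theta_0(k,M)$ for all $M\le\min J$.

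Now let $\min J\le M\le(2-\epsilon)\lambda$ and $\tau\in J_M:=J\cap[0,M]$. Let $\theta$ maximize $R$ over $\Theta_0(k,M)$. We may assume that $\theta\ge0$ is supported on $\{1,\dots,k\}$. By Lemma 2, $R(\theta)\ge R(\tau\mathbf 1_k)\approx k\lambda^2$. Lemma 2 and (3.5) then show that $\theta$ is regular.

Each $\theta_j$, $j\le k$, maximizes $R$ in its own coordinate. By Lemma 1(ii) and (3.5), $\theta_j\approx\lambda$ and $\lambda-\theta_j\to\infty$, uniformly in $j$. Moreover, $\partial_jR\ge0$, with equality unless $\theta_j=M$. The derivative estimates in Lemma 1 now give
$$\lambda\varphi(\lambda-\theta_j)\le2+o(1),\qquad\lambda\varphi(\lambda-\theta_j)=2+o(1)\ \text{ unless }\theta_j=M. \tag{3.15}$$
Hence every $\theta_j$, $j\le k$, lies in $J_M$.

By Lemma 1(iii), the Hessian of $R$ in the first $k$ coordinates has negative diagonal and is strictly diagonally dominant on $J^k$. So $R$ is strictly concave there. Being symmetric, it has a unique maximizer over $J_M^k$, of the form $\mu(\tau)\mathbf 1_k$. By uniqueness and compactness, $\tau\mapsto\mu(\tau)$ is a continuous map of $J_M$ into itself. It has a fixed point, at which (2.1) holds.

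Define $\tau^*$ as the fixed point for $M=3\lambda/2$. Its asymptotic properties follow from (3.15) and Lemma 2. A solution for one class also solves every smaller class containing it, and solutions are unique. Hence the fixed point is $\tau^*$ for all $M\in[\tau^*,(2-\epsilon)\lambda]$.

Suppose that $M<\tau^*$ and the fixed point $\tau$ is less than $M$. Then $\tau\mathbf 1_k$ is a stationary point of $R$ in the first $k$ coordinates. By concavity it maximizes $R$ over $J^k$, and therefore over $\Theta_0(k,3\lambda/2)$. This contradicts uniqueness. So the fixed point is $M$.

(ii) Suppose that $c$ solves the class. Its Bayes risk is at least $b_k(\tau^*)\approx k\lambda^2$ and at most the risk of hard thresholding at $c$. By (3.14), at most $(2\eta+o(1))k$ entries of $c$ exceed $(1+2\eta)\lambda$ in absolute value. Since $\eta$ is arbitrary and $M=O(\lambda)$, we get $\|c\|^2\le(1+o(1))k\lambda^2$. As $\|\delta_c\|\le\|c\|$ and $\lim M/\lambda>2$, eventually
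$$R(M\mathbf 1_k,\delta_c)\ge(M\sqrt k-\|c\|)^2>\|c\|^2\ge R(c,\delta_c).$$
This contradicts (2.1).

(iii) Only the upper bound needs proof. Take $\tau=\tau^*$. Let $\delta_j^\sharp=\delta_j$ if $|X_j|\le3\lambda/2$, and $\delta_j^\sharp=X_j$ otherwise. For $\theta\ge0$ supported on $\{1,\dots,k\}$, put
$$\theta_j'=\theta_j\wedge(7\lambda/4),\qquad X'=\theta'+Z,\qquad U=\{j:\theta_j>7\lambda/4\},\qquad U'=\{j\in U:X_j'\ge3\lambda/2\},$$
where $Z=X-\theta$. Let $\zeta=\lambda^2e^{-\lambda^2/32}=\lambda^2(k/n)^{1/16}$.

Pass from $X'$ to $X$ by first raising the coordinates in $U'$ and then changing those in $U\setminus U'$. By Proposition 1(i), the first operation lowers every $w_l$, $l\notin U'$, by a total of at most $\sum_{j\in U'}\{1-w_j(X')\}$. Each later change moves the other $w_l$ by a total of at most 1. Therefore
$$\sum_{l\notin U}|\delta_l(X)-\delta_l(X')|\le\tau\sum_{j\in U'}\{1-w_j(X')\}+\tau|U\setminus U'|.$$
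By (3.13), the right side has mean at most $\tau k\{e^{-\lambda^2/4+o(\lambda^2)}+\Phi(-\lambda/4)\}$. So the risks of $\delta$ at $\theta$ and at $\theta'$, summed over $l\notin U$, differ by at most $Ck\zeta$.

Replacing $\delta_l$ by $X_l$ can increase the loss only if $|X_l|>3\lambda/2$ and $|Z_l|>\lambda/4$. The total expected increase is at most
$$kE[Z^2;|Z|>\lambda/4]+nE[Z^2;|Z|>3\lambda/2]\le Ck\zeta.$$
For $j\in U$, the risk of $\delta_j^\sharp$ is at most $1+o(1)$, while $(\delta_j(X')-\theta_j')^2\ge(3\lambda/4)^2$. Hence, by (i),
$$R(\theta,\delta^\sharp)\le R(\theta')+Ck\zeta\le b_k(\tau^*)+Ck\zeta.\qquad\square$$

**Proof of Theorem 2.** Put $\eta=(2-p)/(2+p)$. We first show that
$$|\partial_jR-2\theta_j|\le2\eta\theta_j\quad\text{on }[0,\tau]^n. \tag{3.16}$$
In case (ii) this is Lemma 1(i). In case (i), (3.4) and $h_j\ge e^{-\tau^2/2}$ give $w(x)\le1\wedge\{(k/n)\cosh(\tau x)\}$. Then (3.16) follows from (3.3) and $E\cosh(\tau(\mu+Z))=e^{\tau^2/2}\cosh(\tau\mu)$.

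Let $\theta\in\Theta_p(k,\tau)$ be nonnegative and nonincreasing. By (3.16),
$$R(\tau\mathbf 1_k)-R(\theta)\ge(1-\eta)\sum_{j\le k}(\tau^2-\theta_j^2)-(1+\eta)\sum_{j>k}\theta_j^2.$$
For $p=0$ the right side is nonnegative. For $p>0$, the convexity of $y^{2/p}$ and the constraint give
$$\sum_{j\le k}(\tau^2-\theta_j^2)\ge\frac2p\theta_k^{2-p}\sum_{j\le k}(\tau^p-\theta_j^p)\ge\frac2p\theta_k^{2-p}\sum_{j>k}\theta_j^p\ge\frac2p\sum_{j>k}\theta_j^2.$$
Since $(1-\eta)2/p=1+\eta$, (2.1) follows. □

Theorems 3 and 4 involve priors with further entries well below the threshold. The next lemma shows that these entries barely change the Bayes rule. For $k=0$, interpret $\lambda$ as $\sqrt{2\log n}$ and $\delta$ as $0$.

**Lemma 3.** *Let $k\ge0$ be fixed, $\tau\in J$, and $c\in\mathcal T$ with $c_1=\dots=c_k=\tau$. There is $\gamma>0$ such that, uniformly in such $c$ and in $\theta\in\mathcal T$,*
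$$E_\theta\|\delta_c-\delta\|^2=O(n^{-\gamma}).$$
*The same bound holds for $R(\theta,\delta_c)-R(\theta)$ and for each of its partial derivatives of order one or two.*

**Proof.** Call a quantity *small* if it is $O(n^{-\gamma})$ for some $\gamma>0$. Write $f_b(x)=e^{-b^2/2}\cosh(bx)$. The posterior assigns the entries of $c$ to the positions, with a factor $f_b(X_j)$ for an entry $b$ at position $j$. All but $O(\lambda^4)$ entries are at most $1/\lambda$. For those, $f_b(x)$ is bounded above and below when $|x|=O(\lambda)$.

Put $x_1=(1+\epsilon^2/8)\lambda$ and $x_2=(1+\epsilon^2/4)\lambda$. Except on an event of small probability:

- (a) $\max_{j>k}|X_j|\le x_1$ and $\max_j|X_j|\le(K+2)\lambda$;
- (b) $\sum_{j>k}f_\tau(X_j)\le n^{1+\epsilon^2/4}$;
- (c) for each integer $0\le i\le(1-\epsilon)\lambda+1$, at least $n\Phi(-i)$ of the $|X_j|$ exceed $i$.

Here (a) is a union bound and (c) is Chebyshev's inequality. For (b), use Markov's inequality outside $S^+$, and $|X_j|\le\lambda$ for the other $O(\lambda^4)$ terms. Both estimators have norm $O(\lambda)$, so we may assume (a)–(c).

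Let $I$ be the set of positions of the entries $\tau$, and let $A=\{j:|X_j|>x_2\}$. We first show that $A\not\subset I$ has small posterior probability. If $j\in A\setminus I$, then $j\le k$ by (a), so $I$ contains some $l>k$. Exchange the entry $b$ at $j$ with the entry $\tau$ at $l$. The ratio of the old weight to the new one is
$$\frac{f_\tau(X_l)/f_b(X_l)}{f_\tau(X_j)/f_b(X_j)}.$$
For a given new assignment, its preimages are indexed by $l$. The $O(\lambda^4)$ ratios with $b>1/\lambda$ are each at most $4e^{-(\tau-b)(x_2-x_1)}$. By (b), the remaining ratios sum to at most $Cn^{1+\epsilon^2/4}/f_\tau(x_2)=n^{-\epsilon^2/4+o(1)}$. This proves the claim, which also applies to the prior $\pi_{\tau\mathbf 1_k}$.

Now condition on a set $I\supset A$ and fix $j\notin I$. For $i>k$, let $Y_i$ be the total weight of the assignments of the entries $c_{i'}$, $i'>k$, $i'\ne i$, to the positions outside $I\cup\{j\}$. Put $\nu_i=Y_i/\sum_{i'}Y_{i'}$.

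Take an assignment counted in $Y_i$, and replace the entry $c_{i'}$ at a position $l$ by $c_i$. This gives an assignment counted in $Y_{i'}$ and multiplies the weight by $f_{c_i}(X_l)/f_{c_{i'}}(X_l)$. For each $i'$ the map is a bijection. By (c), at least $n^{1-o(1)}e^{-c_i^2/2}$ positions have $|X_l|\ge c_i$ and carry an entry at most $1/\lambda$. At each of them the multiplier is at least $e^{c_i^2/2}/C$. Therefore $\nu_i\le n^{-1+o(1)}$.

For $|x|\le x_2$, we have $f_{c_i}(x)\le n^{1-\epsilon^2/2}$ for all $i>k$, and $|f_{c_i}(x)-1|\le C\lambda^2c_i^2$ if $c_i\le1/\lambda$. So $\sum_i\nu_if_{c_i}(x)-1$ is small. The total weight of the assignments outside $I$ is $\sum_iY_if_{c_i}(X_j)$. It therefore changes by a small relative amount when $j$ is exchanged with an element of $I\setminus A$. Any two sets $I\supset A$ are connected by at most $k$ exchanges. Hence the posterior laws of $I$ under the two priors are at a small total variation distance.

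Given $I$, the posterior mean at $j\notin I$ is
$$\frac{\sum_i\nu_if_{c_i}(X_j)\,c_i\tanh(c_iX_j)}{\sum_i\nu_if_{c_i}(X_j)},$$
which is small by the same bounds. The absolute values of these means sum over $j$ to at most $x_2\sum_{i>k}c_i^2=O(\lambda^3)$. So their sum of squares is small. This proves the first assertion.

The two losses differ by $\|\delta_c\|^2-\|\delta\|^2-2\langle\theta,\delta_c-\delta\rangle$. Differentiate the expectation through the normal density and apply the Cauchy–Schwarz inequality. Each derivative of order at most two is bounded by $C\lambda(E_\theta\|\delta_c-\delta\|^2)^{1/2}$, which is small. □

**Proof of Theorem 3.** The case $\kappa<1$ is contained in Theorem 2(ii), so let $k\ge1$. Replacing $\lambda$ by $\sqrt{2\log(n/k)}$ changes it by $O(1/\lambda)$ and affects none of the limits.

Assume (2.4) and take $a=1-u^{2-p}$. For $\tau\in J$, let $c(\tau)$ be the vector in the theorem with $\tau_n=\tau$, and put $R_c(\theta)=R(\theta,\delta_{c(\tau)})$. Since $\kappa<k+1$, all nonnegative nonincreasing vectors in the ball belong to $\mathcal T$ for suitable $K$ and $\epsilon$. By Lemma 3, Lemma 2 and parts (ii) and (iii) of Lemma 1 hold for $R_c$. So does Lemma 1(i), with doubled error bounds, because $R_c$ is even in each coordinate.

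Let $\theta$ be a nonnegative nonincreasing maximizer of $R_c$ over the ball. By Lemma 2,
$$\sum_{j\le k}V(\theta_j)+\sum_{j>k}\theta_j^2\ge R_c(c(\tau))-o(\lambda^2)=(k+u^2-o(1))\lambda^2. \tag{3.17}$$
Pass to a subsequence with $\theta_j/\lambda\to z_j$ for every $j$. Then $\sum_jz_j^p\le\kappa$. Since $\theta_j\le rj^{-1/p}$, we may take limits in the sums in (3.17).

Suppose that some $z_j>1$, and let $y=\sum_{z_j>1}z_j^p\in(1,\kappa]$. The function $\psi(y)=(y^{1/p}-1)^2$ is convex on $[1,\infty)$, and $\psi(y)/y$ is increasing. So the left side of (3.17), divided by $\lambda^2$, has upper limit at most
$$\psi(y)+\kappa-y\le\max\{\kappa-1,\psi(\kappa)\}<k+u^2,$$
a contradiction.

Thus all $z_j\le1$ and $\sum_jz_j^2\ge k+u^2$. By the strict convexity of $y^{2/p}$, this forces $z=(1,\dots,1,u,0,\dots)$ with $k$ ones. Then (3.17) also forces $\lambda-\theta_j\to\infty$ for $j\le k$, so $\theta$ is regular.

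For $j>k$, Lemma 1(i) gives $\partial_jR_c=(2+o(1))\theta_j$. Hence the constraint is active. By the Lagrange condition, $\theta_j^{1-p}\partial_jR_c$ has the same value for all $j$ with $\theta_j>0$. For $j=k+1$ this value is $(2+o(1))(u\lambda)^{2-p}$. For $j>k+1$ it would be $o(\lambda^{2-p})$, so those coordinates are exactly zero. For $j\le k$, Lemma 1 gives
$$\lambda\varphi(\lambda-\theta_j)\to2(1-u^{2-p}),$$
and hence $\theta_j\in J$.

It remains to maximize $R_c(\theta_1,\dots,\theta_k,v,0,\dots,0)$ over $J^k$, where $v=(r^p-\sum_{j\le k}\theta_j^p)^{1/p}$. The first and second derivatives of $v$ are $O(1)$ and $O(1/\lambda)$. Also $\partial_{k+1}R_c=O(\lambda)$ and $\partial_{k+1}^2R_c=O(1)$. By Lemma 1(iii), the Hessian of the composite function is a diagonal matrix with entries at most $-a\lambda t/2$, plus $O(\lambda/t)$.

The function is therefore strictly concave and symmetric. Its unique maximizer is $c(\mu(\tau))$ for a continuous map $\mu:J\to J$. A fixed point of $\mu$ gives the required solution.

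For the converse, let $\Theta$ be either the strong or the weak ball, with $\kappa>1$. Theorems 1 and 2 of Zhang (2012) give
$$\mathscr R(\Theta)\approx\Lambda:=\max_{\theta\in\Theta}\sum_j\theta_j^2\wedge\lambda^2,$$
and $\Lambda=O(\lambda^2)$. We claim that any solution $c$ satisfies
$$\max_j|c_j|\le(1+o(1))\lambda. \tag{3.18}$$
Otherwise, along a subsequence and for all small $\eta$, some entry exceeds $(1+2\eta)\lambda$. By (3.14), the Bayes risk is then at most $(1+\eta)^2(\Lambda-\lambda^2)+o(\lambda^2)$. For small $\eta$ this contradicts $\mathscr R(\Theta)\approx\Lambda$.

For the strong ball, $\Lambda\approx(k+u^2)\lambda^2$. By (3.18), $R(r\mathbf 1_1,\delta_c)\ge(\psi(\kappa)-o(1))\lambda^2$. This contradicts (2.1) if $\psi(\kappa)>k+u^2$. □

**Proof of Theorem 4.** Let $\lim r/\lambda<2$. For $\tau\in J$, let $c(\tau)$ be the stated vector with $\tau_n=\tau$, and define $R_c$ as above. By symmetry it suffices to maximize $R_c$ over the box $\prod_j[0,rj^{-1/p}]$, which lies in $\mathcal T$.

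By Lemmas 1(i) and 3, $R_c$ is strictly increasing in each $\theta_j$, $j>k$. So a maximizer has $\theta_j=rj^{-1/p}$ for these $j$. For $k=0$ the same conclusion follows from Lemma 3 with $R(\theta)=\|\theta\|^2$, and the proof of this case is complete.

For $k\ge1$, compare the maximizer with $c(\tau)$. Lemma 2 and (3.5) give $\theta_j\approx\lambda$ and $\lambda-\theta_j\to\infty$ for $j\le k$. These coordinates are interior because $\kappa>k$. So $\partial_jR_c=0$, and Lemma 1 gives $\lambda\varphi(\lambda-\theta_j)\to2$. Strict concavity on $J^k$ and the fixed point argument in the proof of Theorem 1 produce the solution.

Let $\lim r/\lambda>2$ and suppose that $c$ solves the ball. Take $\theta=(r,v)$ with $v_j=rj^{-1/p}\wedge(1-\eta)\lambda$ for $j\ge2$. The risk of $\delta_c$ on the coordinates $j\ge2$ is invariant under signed permutations of $v$. It is therefore at least the Bayes risk of $\pi_v$ in dimension $n-1$. By Lemma 3 with $k=0$, that Bayes risk is
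$$\|v\|^2-E_v\|\delta_v\|^2=\|v\|^2-o(1).$$
Together with (3.18), this gives
$$R(\theta,\delta_c)\ge\{r-(1+o(1))\lambda\}^2+(1-\eta)^2(\Lambda-\lambda^2)-o(1).$$
For small $\eta$ the right side exceeds $\Lambda$ by a positive multiple of $\lambda^2$, which contradicts (2.1). □
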